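# A Fully Polynomial Randomised Approximation Scheme for the Dynamic Programming Approach to Revenue Management in Attended Home Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic program for pricing delivery slots under multinomial logit demand, whose state space is exponential in the number of slots. We assume that prices are unconstrained and that the purchase probability at myopic prices is bounded away from one. For an arbitrary delivery cost, we first show that the value function lies within $O(\log T)$ of the logarithm of an explicit static sum. Here $T$ is the horizon, and the constant is independent of the number of slots. We then show that the value function and the optimal prices can be computed to any additive accuracy $\varepsilon$ in randomised time polynomial in the number of slots, $T$ and $1/\varepsilon$, whenever an associated static counting problem has such a scheme. The converse also holds. This removes the curse of dimensionality for affine costs, and hence for the classical multi-product logit pricing problem with finite inventories. It does so for all laminar and all $M^\natural$-convex costs as well. In contrast, concave extensibility of the value function does not make the problem tractable unless $\mathrm{NP}=\mathrm{RP}$.

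## 1 Introduction

### 1.1 Delivery Slot Pricing and the Curse of Dimensionality

An online grocer can steer customers towards delivery time windows that are cheap to serve by adjusting its delivery charges as orders accumulate. The best charges are determined by a dynamic program (DP) whose state records the orders in every slot. With zero delivery cost, the same DP is the standard model for pricing substitutable products with finite inventories [4, 5]. Optimal prices are easy to recover from the value function [4], but tabulating that function takes time exponential in the number of slots.

Lebedev, Goulart and Margellos [1, 2] look for structure that would make the DP scalable. They study conditions under which the value function has a concave extension, and in [3] they build an algorithm on concave extensibility and submodularity. Other approaches fit affine approximations [6] or learn a policy [7]. None of these guarantees a prescribed accuracy in polynomial time.

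In related models, re-solving policies lose a logarithmic or bounded amount of revenue [8, 9, 10]. The bounds depend on the instance and cannot be driven to zero. Nested Monte Carlo methods avoid enumerating states [11, 12], but their polynomial bounds are for a fixed discount factor. To our knowledge, no fully polynomial scheme was known for the logit DP, even with zero delivery cost.

In this paper, we determine when such a scheme exists: the DP is exactly as hard as approximating a static weighted sum over order vectors. For exponential demand, a connection of this kind follows from the linearity of the exponentiated Bellman equation [13, 14]. Under logit demand that equation is nonlinear, and handling the nonlinearity is the subject of the paper.

We confine the nonlinearity to a problem of forecasting whether the next step brings an order. A constant forecast chosen in hindsight is accurate up to $O(\log T)$. We then improve the forecast in doubly logarithmically many rounds of nested simulation. The rounds are affordable because the optimal order rate is nearly a martingale, so forecasts seldom need to be updated.

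We borrow the central condition from online learning [15], mirror descent under relative smoothness [16], and the interpretation of policy iteration as Newton's method [17]. The overall plan parallels the boosting of polynomial-factor counting algorithms in [19], although that argument concerns linear recursions.

Section 2 formulates the DP and Section 3 states our main result, Theorem 1. Section 4 reformulates the DP and develops the proof. Section 5 applies the theorem to specific costs, and Section 6 concludes. The supporting lemmata are proved in the Appendix.

### 1.2 Notation

Let $1_s$ be the $s$th unit vector and let $1_0:=0$. For $y\in\mathbb Z_+^n$ we write $|y|:=\sum_s y_s$, $y!:=\prod_s y_s!$ and $a^y:=\prod_s a_s^{y_s}$. We set $z_+:=\max\{z,0\}$. Running times count arithmetic operations, elementary function evaluations and monotone scalar root searches.

## 2 Revenue Management Problem Formulation

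### 2.1 Problem Statement

There are $n$ slots and $T\ge1$ time steps. In each step a customer arrives with probability $\lambda\in(0,1]$. Given charges $d$, the customer books slot $s$ with probability

$$\Pi_s(d):=\frac{\exp(\beta_c+\beta_s+\beta_d d_s)}{1+\sum_k\exp(\beta_c+\beta_k+\beta_d d_k)},$$

and the business earns $r+d_s$. We choose the monetary unit so that $\beta_d=-1$.

The state $x\in\mathbb Z_+^n$ counts the orders in each slot. At the end of the horizon the business pays $C(x)\in\mathbb R\cup\{\infty\}$. The feasible set $X:=\{x \mid C(x)<\infty\}$ is closed under removing orders. Slot $s$ is not offered if $x+1_s\notin X$. Otherwise, $d_s$ may be any real number. This is the *unconstrained DP* of [2]; the model in [1] also imposes price bounds.

We treat one sub-area. If costs add over sub-areas, the model of [1] splits into one such DP per sub-area, each with a smaller $\lambda$. All our bounds are uniform in $\lambda$.

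### 2.2 Dynamic Programming Formulation

Let $V_t$ be the profit-to-go with $t$ steps *remaining*. Then $V_0=-C$ and

$$V_{t+1}(x)=V_t(x)+\lambda\max_d\sum_s\Pi_s(d)\,[r+d_s+V_t(x+1_s)-V_t(x)].\tag{1}$$

Put $a_s:=\exp(\beta_c+\beta_s+r-1)$, and let $u=u_t(x)\geq0$ solve

$$ue^u=\sum_s a_s e^{V_t(x+1_s)-V_t(x)}.$$

By [4], the maximum and the maximiser in (1) are given by

$$V_{t+1}(x)=V_t(x)+\lambda u,\qquad d_s=1+u-r+V_t(x)-V_t(x+1_s).\tag{2}$$

At these prices $\Pi_s=a_se^{V_t(x+1_s)-V_t(x)-u}/(1+u)$, so an arriving customer buys with probability $u/(1+u)$.

## 3 Approximation Scheme Theorem

### 3.1 Definitions

Let $\mathcal C$ be a family of cost functions that can be evaluated in polynomial time.

**Definition 1.** For $x\in X$, $z\in\mathbb R_{>0}^n$ and $k\in\mathbb Z_+$, the *static sum* is

$$\Xi(x,z,k):=\sum_{|y|\le k}\frac{z^y}{y!}\,e^{-C(x+y)}.$$

An integer $N\geq k$ is a *size bound* if $\sum_s z_se^{C(x')-C(x'+1_s)}\le N$ for all $x'\in X$.

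**Definition 2.** *Counting is tractable* for $\mathcal C$ if a randomised algorithm, given a size bound $N$, computes $\Xi$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input length, $N$ and $1/\varepsilon$.

**Definition 3.** *Pricing is tractable* for $\mathcal C$ if a randomised algorithm computes $V_T(x)$ within $\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input length, $T$ and $1/\varepsilon$, on all instances satisfying Assumption 1 below.

**Definition 4.** The family $\mathcal C$ is *closed under load limits* if adding a constraint $|x|\le k$ to a member gives another member.

In Definitions 2 and 3, taking medians of repeated runs makes the failure probability exponentially small.

### 3.2 Assumptions

We fix a constant $U>0$ and put $\kappa:=(1+U)(2+U)$.

**Assumption 1.** For all $x\in X$, we have $\sum_s a_se^{C(x)-C(x+1_s)}\le Ue^U$.

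Equivalently, a customer who faces the myopically optimal prices buys with probability at most $U/(1+U)$. The constant $U$ need not be small. The Bellman operator is monotone and commutes with adding constants. Hence $V_1\le V_0+\lambda U$ implies $u_t(x)\le U$ for all $t$ and $x$.

### 3.3 Statement of Main Results

**Theorem 1.** *Fix any $U>0$. If counting is tractable for $\mathcal C$, then pricing is tractable for $\mathcal C$. If $\mathcal C$ is closed under load limits, the converse also holds.*

By (2), errors of size $\varepsilon$ in $V_t$ change the prices by at most $4\varepsilon$. Thus the theorem also gives the optimal prices at any state to any accuracy.

**Corollary 2.** *Pricing is tractable for affine costs with slot capacities, for all laminar costs, and for all $M^\natural$-convex costs. Unless $\mathrm{NP}=\mathrm{RP}$, it is not tractable for convex, supermodular quadratic costs, even when every $V_t$ is concave extensible.*

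These classes are defined in Section 5. The starting point of the proof is the following formula, which needs no convexity.

**Theorem 3.** *Under Assumption 1, for all $n$, $\lambda$, $T$, $C$ and $x\in X$,*

$$\left|V_T(x)-\log\sum_{y\in\mathbb Z_+^n}\frac{a^y}{y!}\,(\lambda T-|y|)_+^{|y|}\,e^{-C(x+y)}\right|\le 4\kappa\log(T+1).$$

## 4 Static Approximation and Its Refinement

### 4.1 Static Characterisation

#### 4.1.1 Forecasting Problem Reformulation

Fix the initial state $x$. A *path* $\omega=(s_1,\dots,s_T)$ lists the slot booked in each step, with $s_\tau=0$ if there is no order. Let $\Omega$ be the set of paths that end in $X$. A *history* is a prefix of a path, and $\mathcal F_\tau$ is generated by the first $\tau$ steps. Let $Y_\tau$ be the indicator of $s_\tau\ne0$, and let $K:=\sum_\tau Y_\tau$.

Let $Q$ be the law of the path under optimal prices. Expectations are under $Q$ unless marked otherwise. The optimal order rate $q_\tau:=\mathbb E[Y_\tau|\mathcal F_{\tau-1}]$ lies in $[0,\bar q]$, where $\bar q:=\lambda U/(1+U)$.

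A *forecaster* is a process $\theta$ with $\mathcal F_{\tau-1}$-measurable values $\theta_\tau\in[0,\bar q]$. Its error on a path is

$$\|\theta-q\|^2:=\lambda^{-1}\sum_\tau(\theta_\tau-q_\tau)^2.$$

For a scalar $\theta\in[0,\lambda)$, put $v:=\theta/(\lambda-\theta)$ and

$$\varphi(\theta):=\log(1-\theta)+v+\log(1+v),\qquad \ell(\theta,Y):=\lambda v+\log(1-\theta)-Y\varphi(\theta).$$

Let $f_0(\theta):=e^{\ell(\theta,0)}$ and $f_s(\theta):=\lambda a_se^{\ell(\theta,1)}$ for $s\ge1$. If the state before step $\tau$ is $x'$ and $t=T-\tau$, then the formulas of Section 2.2 give

$$Q(s_\tau=s\,|\,\mathcal F_{\tau-1})=f_s(q_\tau)\,e^{V_t(x'+1_s)-V_{t+1}(x')},\qquad s=0,\dots,n.\tag{3}$$

A *weight* is a positive function on $\Omega$. Its *mass* is its sum, and its *law* is its normalisation. Each forecaster defines the weight

$$w_\theta(\omega):=e^{-C(x+\sum_\tau1_{s_\tau})}\prod_\tau f_{s_\tau}(\theta_\tau).$$

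By telescoping (3), the weight $w_*:=w_q$ has law $Q$ and mass $Z_*:=e^{V_T(x)}$. Our task is therefore to estimate $Z_*$.

Put $\eta:=1/(2\kappa)$. From now on, $c$ denotes constants that depend only on $U$ and on any explicitly fixed exponent.

**Lemma 4.** *We have $\partial_\theta\ell(\theta,Y)=\varphi'(\theta)(\theta-Y)$ and $\varphi'\geq1/\lambda$. On $[0,\bar q]$ we also have $\varphi'\le\kappa/\lambda$. For scalars $q,\theta\in[0,\bar q]$,*

$$\Delta:=\ell(\theta,Y)-\ell(q,Y)=B(q,\theta)+\xi\,(Y-q),\tag{4}$$

*where $\xi:=\varphi(q)-\varphi(\theta)$ satisfies $|\xi|\le\kappa$, and*

$$B(q,\theta)\ge\max\{(q-\theta)^2/(2\lambda),\ \lambda\xi^2/(2\kappa)\}.$$

*If $Y$ is Bernoulli with mean $q$, then:*

*(a) $\mathbb Ee^{-\eta\Delta}\le1$ and $\mathbb Ee^{-\eta\Delta/2}\le e^{-\eta B/4}$. These bounds persist if $q=\bar q$ and $Y$ has a larger mean.*

*(b) $\mathbb Ee^{\Delta}\ge1$, and $\mathbb Ee^{\alpha\Delta}\le e^{c(q-\theta)^2/\lambda}$ for $|\alpha|\le3$.*

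Given a forecaster $\theta$, its *$\epsilon$-stopped version* $\bar\theta$ follows $\theta$ as long as the accumulated error, including the current step, is at most $\epsilon$. Afterwards it follows $q$. Thus $\|\bar\theta-q\|^2\le\epsilon$ on every path. For any forecaster with this property, Lemma 4(b) gives, with $\Delta_\sigma:=\ell(\bar\theta_\sigma,Y_\sigma)-\ell(q_\sigma,Y_\sigma)$,

$$\mathbb E\Big[\prod_{\sigma>\tau}e^{\alpha\Delta_\sigma}\Big|\mathcal F_\tau\Big]\le e^{c\epsilon}\quad(|\alpha|\le3),\qquad R_\tau:=\mathbb E\Big[\prod_{\sigma>\tau}e^{\Delta_\sigma}\Big|\mathcal F_\tau\Big]\ge1.\tag{5}$$

Among constant forecasters, $w_\theta(\omega)$ is minimised by $q^\circ:=\min\{K/T,\bar q\}$. Let $w_0(\omega)$ denote this minimum. Let $Z_0$ and $\mu_0$ be the mass and law of $w_0$.

**Lemma 5.** *We have $\mathbb E(w_*/w_0)^\eta\le T+1$ and $|\log(Z_0/Z_*)|\le2\kappa\log(T+1)$. Moreover, $\mu_0(\mathcal E)\le(T+1)^2Q(\mathcal E)^{\eta/2}$ for every $\mathcal E\subseteq\Omega$.*

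#### 4.1.2 Proof of Theorem 3

Define

$$E(k):=\min_{\theta\in[0,\bar q]}\{T\ell(\theta,0)-k\varphi(\theta)\},\qquad A_k:=\sum_{|y|=k}\frac{k!}{y!}a^ye^{-C(x+y)}.$$

Then $Z_0=\sum_kb_k$, where $b_k:=\binom Tk\lambda^kA_ke^{E(k)}$. The sum in the theorem is $Z':=\sum_kb_k'$, where $b'_k:=A_k(\lambda T-k)_+^k/k!$.

For $k<\lambda T$, the expression defining $E(k)$ is minimised over $[0,\lambda)$ at $\theta=k/T$. Substituting this value gives

$$b_k\ge b_k'\,\varsigma(T)/\varsigma(T-k),\qquad \varsigma(j):=j!\,e^j/j^j,$$

with equality for $k\le k_0:=\lfloor\bar qT\rfloor$. The sequence $\varsigma$ increases from $\varsigma(0)=1$, and $\varsigma(T)\le e\sqrt T$. Hence $Z'\le Z_0$, and $b_k\le e\sqrt T\,Z'$ for $k\le k_0$.

Assumption 1 gives $A_{k+1}\le Ue^UA_k$. Since $\varphi\ge0$, the function $E$ is non-increasing, so $b_{k_0+1}\le(1+U)e^Ub_{k_0}$. For $k>k_0$ we have $E(k+1)=E(k)-\varphi(\bar q)$, so

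$$b_{k+1}\le\frac{T-k}{k+1}\,\frac{\bar q}{1-\bar q}\,b_k\le b_k.$$

It follows that

$$0\le\log(Z_0/Z')\le\tfrac32\log(T+1)+1+2U\le2\kappa\log(T+1).$$

Lemma 5 completes the proof. ∎

### 4.2 Regularity of the Optimal Order Rate

Fix $\varepsilon\in(0,1)$ and put $\Lambda:=\Lambda_0+\log(T/\varepsilon)$. The constant $\Lambda_0$ depends only on $U$ and is chosen last, large enough for all estimates below. Note that $e^{c\Lambda}$ is polynomial in $T/\varepsilon$. All statements also apply, with the same $\Lambda$, to the shorter problem that starts at any history.

We write $F\prec G$ if for every fixed $j$ there is a $c$ such that $Q(|F|>\Lambda^cG)\le e^{-\Lambda^j}$. Such bounds hold simultaneously over all steps by a union bound. If $G$ is deterministic and $|F|\le e^{c\Lambda}G$ always, then

$$F\prec G\quad\Longrightarrow\quad\mathbb E[F|\mathcal F_\tau]\prec G.\tag{6}$$

To see this, apply Markov's inequality to the conditional probability of the exceptional event.

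We also use a standard variant of Khas'minskii's lemma.

**Lemma 6.** *On any filtered probability space, let $G_1,G_2,\dots\geq0$ be adapted to $(\mathcal G_i)$, and let $\gamma>0$. Let $\mathcal E$ be the event that $G_i\le\gamma$ and $\mathbb E[\sum_{j\ge i}G_j|\mathcal G_{i-1}]\le\gamma$ for all $i$. Then $\mathbb P(\mathcal E,\ \sum_iG_i>3k\gamma)\le2^{-k}$ for all integers $k\ge1$.*

Let $D_\tau$ be the largest power of two not exceeding $\min\{\tau,T+1-\tau\}$. A *zone* is a maximal interval on which $D_\tau$ has a constant value $D$. There are $O(\Lambda)$ zones, each of length at most $2D$.

For a power of two $m$, cut each zone from the left into *$m$-blocks* of length $\max\{1,D/m\}$, the last of which may be shorter. This gives $O(m\Lambda)$ blocks, and increasing $m$ refines the partition.

For a block $b$, let $|b|$ be its length, $K_b$ its number of orders and $\mathcal F_b$ the information before it. A subscript $b$ on a process denotes its value at the first step of $b$. Let $q^{(m)}$ equal $q_b$ throughout each block $b$. Finally, define the observable rate

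$$\hat q_\tau:=\min\Big\{\bar q,\ \tau^{-1}\sum_{\sigma<\tau}Y_\sigma\Big\}.$$

**Lemma 7.** *Uniformly in $m$, for all $\sigma,\tau$ in a common zone and all $m$-blocks $b$,*

$$q_\sigma-\hat q_\tau\prec\sqrt{\lambda/D},\qquad K_b-|b|\hat q_b\prec1+\sqrt{\lambda|b|},\qquad\|q-q^{(m)}\|^2\prec1/m.$$

Fix $L=\Lambda^c$ such that, for each $m$, all these bounds hold with factor $L$ outside an event of probability $e^{-\Lambda^5}$. We call the paths on which they hold *$m$-regular*. On such paths, $K_b$ lies in the interval $\mathcal K_b$ with centre $|b|\hat q_b$ and radius $L(1+\sqrt{\lambda|b|})$.

### 4.3 Sampling Nearly Optimal Paths

A *base call* draws a path from $\mu_0$ conditioned on a given history. It may do so for the original problem or for a shorter one. We measure cost in base calls, and implement these calls in Section 4.5.

Our forecasters are computed on demand by simulation. Each history in each round has its own independent random tape. Once the tapes are fixed, each forecaster is a fixed function of the history.

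Given a weight $w$ with law $\mu$, we define its *response*, a forecaster that is constant on $m$-blocks. Call $b$ *sparse* if $\lambda D\le m^{1/4}$. Put $\mathcal J_b:=[0,1]$ for sparse blocks and $\mathcal J_b:=\mathcal K_b$ otherwise. Let $\tilde K_b$ be the projection of $K_b$ onto $\mathcal J_b$.

At the history $h$ preceding $b$, average $\tilde K_b/|b|$ over $\lceil m^4\Lambda^7\rceil$ independent draws from $\mu(\cdot|h)$. The response $\theta_b$ is the projection of this average onto

$$\mathcal I_b:=\big[\hat q_b-L\sqrt{\lambda/D},\ \hat q_b+L\sqrt{\lambda/D}\,\big]\cap[0,\bar q].$$

**Lemma 8.** *Let $m\ge\Lambda^c$ for a sufficiently large $c$. Put $\gamma:=m^{-1/3}$ and $\delta:=1/(1+8\kappa^2)$. Let $w$ be any weight, with mass $Z$ and response $\theta$. With probability at least $1-e^{-\Lambda^5}$ over the tapes, there is a set $\mathcal G\subseteq\Omega$ with $Q(\mathcal G)\ge1-3e^{-\Lambda^5}$ and*

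$$\sum_{\mathcal G}w^{1-\delta}w_\theta^\delta\le e^\gamma Z^{1-\delta}Z_*^\delta.$$

**Proposition 9.** *For every fixed $j$, one can construct a random weight $\tilde w$ with the following properties.*

*(a) For all tapes, $\mathbb E(w_*/\tilde w)^\eta\le2$ and $\tilde w\le e^{c\Lambda}w_0$.*

*(b) With probability at least $1-e^{-\Lambda^4}$, its mass is at most $2Z_*$ and its law is within $\Lambda^{-j}$ of $Q$ in total variation.*

*(c) An exact draw $\omega$ from its law, together with $\tilde w(\omega)$, has expected cost at most $e^{c\Lambda}$.*

*Proof.* Let $m$ be a power of two of the order of a sufficiently large power of $\Lambda$. Put $J:=\lceil\delta^{-1}\log(\Lambda/\gamma)\rceil$ and $M:=(J/\gamma)^{1/\eta}$. Then $J\le c\log\Lambda$ and $M\le\Lambda^c$. Define

$$w^{(0)}:=(T+1)^{1/\eta}w_0,\qquad w^{(k+1)}:=\min\big\{Mw^{(k)},\ (w^{(k)})^{1-\delta}w_{\theta^{(k)}}^\delta\big\},$$

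where $\theta^{(k)}$ is the response of $w^{(k)}$. We take $\tilde w:=w^{(J)}$.

(a) For $k\le J$ we have $w^{(k)}\le M^Jw^{(0)}\le e^{c\Lambda}w_0$. Let $P_k:=\mathbb E(w_*/w^{(k)})^\eta$. Lemma 5 gives $P_0\le1$. Lemma 4(a) gives $\mathbb E(w_*/w_\theta)^\eta\le1$ for every forecaster. Hölder's inequality therefore yields

$$P_{k+1}\le M^{-\eta}P_k+P_k^{1-\delta}.$$

Hence $P_J\le(1+M^{-\eta})^J\le e^\gamma$.

(b) Let $z_kZ_*$ be the mass of $w^{(k)}$. Except with probability $Je^{-\Lambda^5}$, the conclusion of Lemma 8 holds in every round. By (a) and Lemma 5, the mass of $w^{(k+1)}$ outside $\mathcal G$ is at most $\gamma Z_*$. Thus $z_{k+1}\le e^\gamma z_k^{1-\delta}+\gamma$, and so

$$(\log z_{k+1})_+\le(1-\delta)(\log z_k)_++2\gamma.$$

Since $\log z_0\le c\Lambda$, we obtain $\log z_J\le c\gamma$. The relative entropy of $Q$ with respect to the law of $\tilde w$ is

$$\mathbb E\log(w_*/\tilde w)+\log z_J\le\eta^{-1}\log P_J+c\gamma\le c\gamma.$$

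Pinsker's inequality gives the claim.

(c) Let $\mu^{(k)}$ be the law of $w^{(k)}$. To sample $\mu^{(k+1)}(\cdot|h)$, draw $\omega$ from $\mu^{(k)}(\cdot|h)$ and evaluate $\theta^{(k)}$ along $\omega$. Accept with probability $w^{(k+1)}(\omega)/(Mw^{(k)}(\omega))$, and otherwise repeat.

Fix the tapes. Let $w^{(k)}(h)$ be the mass of the paths extending $h$, and let $\Gamma_k(h)$ be the expected cost of a draw from $\mu^{(k)}(\cdot|h)$. Let $e_k(h')$ be the cost of evaluating $\theta^{(k)}$ at $h'$. By Wald's identity,

$$w^{(k+1)}(h)\Gamma_{k+1}(h)=Mw^{(k)}(h)\Big(\Gamma_k(h)+\mathbb E_{\mu^{(k)}}\Big[\sum_be_k(h_b)\,\Big|\,h\Big]\Big),$$

where $h_b$ is the history preceding $b$. Given the tapes of earlier rounds, $e_k(h')$ has mean $\lceil m^4\Lambda^7\rceil\Gamma_k(h')$.

Let $\Sigma_k$ be the maximum over $\tau$ of the tape average of $\sum_hw^{(k)}(h)\Gamma_k(h)$, where $h$ ranges over histories of length $\tau$. Summing the last display gives $\Sigma_{k+1}\le\Lambda^c\Sigma_k$. Hence

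$$\Sigma_J\le e^{c\log^2\Lambda}z_0Z_*\le e^{c\Lambda}Z_*.$$

By (a) and Jensen's inequality, $z_J\ge2^{-1/\eta}$ for all tapes. Taking $\tau=0$ proves (c). ∎

### 4.4 Quadratic Refinement

Proposition 9 gives only inverse polylogarithmic accuracy. To go further, we use its sampler as a proposal within a Newton iteration.

**Lemma 10.** *Let $\tilde w$ satisfy Proposition 9(a). Let $\theta$ and $\bar\theta$ be forecasters such that $\|\bar\theta-q\|\le1$ on every path and $Q(\theta\ne\bar\theta)\le e^{-\Lambda^2}$. For $e^{-5\Lambda}\le\zeta\le1$ and $M:=(c/\zeta)^{4/\eta}$ with $c$ sufficiently large,*

$$\sum_\Omega\big|\min\{w_\theta,M\tilde w\}-w_{\bar\theta}\big|\le\zeta Z_*.$$

We call a random forecaster *$(\epsilon,p)$-accurate* if $\|\theta-q\|^2>\epsilon$ has probability at most $p$, jointly over its tapes and a path drawn from $Q$. Its *cost* is the expected cost of evaluating it along a path, maximised over paths.

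**Proposition 11.** *There is a constant $c_*\geq1$ with the following property. Let $e^{-\Lambda}\le\epsilon\le1/\Lambda$, and let $m'$ be the least power of two with $m'\geq\epsilon^{-2}$.*

*(a) Suppose that $\theta$ is $(\epsilon,p)$-accurate, is constant on $m'$-blocks and has cost $\Gamma$. Then one can construct a forecaster $\theta'$ that is constant on $m'$-blocks, is $(\Lambda^{c_*}\epsilon^2,\ e^{\Lambda^2}p+e^{-\Lambda^3})$-accurate and has cost at most $\epsilon^{-c}(\Gamma+e^{c\Lambda})$.*

*(b) If $\epsilon=\Lambda^{-j}$ for a fixed $j$, the same conclusion holds with $p=\Gamma=0$ and no input forecaster.*

*Proof.* (a) Fix the tapes of $\theta$, and let $p$ now denote its conditional failure probability. Our bound is affine in $p$, so we may average over the tapes at the end.

Let $\bar\theta$ be the $\epsilon$-stopped version of $\theta$, and let $\nu$ be the law of $w_{\bar\theta}$. By (5) and the Cauchy–Schwarz inequality,

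$$\nu(\mathcal E|h)\le c\,Q(\mathcal E|h)^{1/2},\qquad Q(\mathcal E)\le c\,\nu(\mathcal E)^{1/2}.\tag{7}$$

Let $\mathcal B$ be the set of paths on which $\theta\ne\bar\theta$ or which are not $m'$-regular. Call a history $h$ *typical* if $Q(\mathcal B|h)\le e^{-\Lambda^2}$. By Doob's inequality, all histories of the path are typical except with probability $e^{\Lambda^2}(p+e^{-\Lambda^5})$. This includes the full path, which then lies outside $\mathcal B$.

*Step 1: the order rate under $\nu$.* Define $\chi(q,\theta)$ by

$$\frac{\chi}{1-\chi}=\frac q{1-q}\,e^{\varphi(q)-\varphi(\theta)}=\lambda ue^{u-\varphi(\theta)},\qquad u:=\frac q{\lambda-q}.$$

The derivative of $\lambda ue^u$ in $q$ is $(1+u)^3e^u$. Hence $\chi\le c\lambda$ and $1/c\le\partial_q\chi\le c$ on $[0,\bar q]^2$.

Let $\pi_\tau:=\mathbb E_\nu[Y_\tau|\mathcal F_{\tau-1}]$. The one-step law of $\nu$ is that of $Q$ multiplied by $e^{\Delta_\tau}R_\tau/R_{\tau-1}$. In particular, $\pi_\tau\le c\lambda$. Conditionally on $\mathcal F_{\tau-1}$, we obtain

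$$\mathbb E_\nu[1/R_\tau]=\frac{\mathbb Ee^{\Delta_\tau}}{R_{\tau-1}}\ge\frac1{R_{\tau-1}},\qquad \chi(q_\tau,\bar\theta_\tau)-\pi_\tau=\frac{\operatorname{Cov}_\nu(Y_\tau,1/R_\tau)}{\mathbb E_\nu[1/R_\tau]}.$$

By (5), the process $1/R_\tau-e^{-c\epsilon}$ is thus a $\nu$-submartingale with values in $[0,c\epsilon]$. Telescoping its square bounds the expected sum of its future conditional variances by $c\epsilon^2$. The Cauchy–Schwarz inequality now gives

$$\mathbb E_\nu\Big[\sum_{\sigma>\tau}\big(\pi_\sigma-\chi(q_\sigma,\bar\theta_\sigma)\big)^2\,\Big|\,\mathcal F_\tau\Big]\le c\lambda\epsilon^2.\tag{8}$$

*Step 2: block averages.* For each $m'$-block put

$$G_b:=\lambda^{-1}\mathbb E_\nu\Big[\sum_{\tau\in b}\big(\pi_\tau-\chi(q_b,\theta_b)\big)^2\,\Big|\,\mathcal F_b\Big].$$

Outside $\mathcal B$, we have $\bar\theta=\theta$ and $\|q-q^{(m')}\|^2\le L\epsilon^2$. At a typical history, (7) and (8) therefore give

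$$\mathbb E_\nu\Big[\sum_{b'\ge b}G_{b'}\Big|\mathcal F_b\Big]\le cL\epsilon^2+cTe^{-\Lambda^2/2}\le cL\epsilon^2.$$

This also bounds $G_b$, which is $\mathcal F_b$-measurable. Apply Lemma 6 under $\nu$, followed by (7). The event that all histories are typical but $\sum_bG_b>cL\Lambda^4\epsilon^2$ then has $Q$-probability at most $c2^{-\Lambda^4/2}$.

*Step 3: estimation.* At the history $h$ preceding $b$, apply Proposition 9 with $j=1$ and fresh tapes to the problem starting at $h$. Put $\zeta:=\epsilon^4$, and take $M$ from Lemma 10 for accuracy $\zeta/8$.

Draw $\epsilon^{-c}$ continuations and give each the importance $\min\{1,w_\theta/(M\tilde w)\}$. Here all weights refer to the shorter problem. Let $\hat K_b$ be the importance-weighted average of the projection of $K_b$ onto $\mathcal K_b$.

If $h$ is typical, Lemma 10 applies. If Proposition 9(b) also holds, the mean importance is at least $1/(4M)$. By (7), the projection changes the $\nu$-mean of $K_b$ by at most $cTe^{-\Lambda^2/2}$. Hoeffding's inequality thus gives, except with probability $2e^{-\Lambda^4}$,

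$$e_b:=\big|\hat K_b-\mathbb E_\nu[K_b|h]\big|\le3\zeta L\big(1+\sqrt{\lambda|b|}\big).$$

*Step 4: the update.* Choose $\theta'_b\in[0,\bar q]$ so that $\chi(\theta'_b,\theta_b)$ is closest to $\hat K_b/|b|$. We use $\partial_q\chi\geq1/c$, the trivial bound $|\theta_b'-q_b|\le\lambda$ and Jensen's inequality to obtain

$$\frac{|b|}\lambda(\theta'_b-q_b)^2\le cG_b+c\min\Big\{\lambda|b|,\frac{e_b^2}{\lambda|b|}\Big\}\le cG_b+cL^2\zeta.$$

For the last inequality, use the second entry of the minimum if $\lambda|b|\ge1$, and the geometric mean of the two entries otherwise.

Summing over the $O(m'\Lambda)$ blocks and using regularity gives $\|\theta'-q\|^2\le\Lambda^{c_*}\epsilon^2$. The failure probabilities add up to at most $e^{\Lambda^2}p+e^{-\Lambda^3}$. Evaluating $\theta'$ along a path takes $\epsilon^{-c}$ proposals and evaluations of $\theta$. The proposals are independent of the tapes of $\theta$, which gives the cost bound.

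(b) Repeat the argument with $\nu=Q$, $\pi=q$ and $\chi(q,\theta):=q$, and let $\mathcal B$ be the set of paths that are not $m'$-regular. Then (8) is trivial. In Step 3, use unweighted draws from Proposition 9 with total variation error $\Lambda^{-4j-1}$. ∎

### 4.5 Proof of Theorem 1

*Counting implies pricing.* Put $\epsilon_0:=\Lambda^{-2c_*}$ and $\epsilon_{i+1}:=\epsilon_i^{3/2}$, so that $\Lambda^{c_*}\epsilon_i^2\le\epsilon_{i+1}$. Apply Proposition 11(b) with $\epsilon_0$. Then apply part (a) with $\epsilon_1,\epsilon_2,\dots$ until the accuracy falls below $e^{-\Lambda}$. This is permitted because the partitions are nested.

There are $O(\log\Lambda)$ rounds, so the final forecaster $\theta$ is $(e^{-\Lambda},e^{-\Lambda^3/2})$-accurate. The numbers $\log(1/\epsilon_i)$ grow geometrically and sum to $O(\Lambda)$. Hence $\theta$ has cost at most $e^{c\Lambda}$.

Let $\bar\theta$ be the $e^{-\Lambda}$-stopped version of $\theta$. With probability at least $0.99$ over the tapes, $Q(\theta\ne\bar\theta)\le e^{-\Lambda^2}$. Apply Lemma 10 with $\tilde w=(T+1)^{1/\eta}w_0$ and $\zeta=e^{-\Lambda}$. Together with (5), it gives

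$$M(T+1)^{1/\eta}Z_0\;\mathbb E_{\mu_0}\min\{1,w_\theta/(M\tilde w)\}=(1\pm ce^{-\Lambda})Z_*.\tag{9}$$

By Lemma 5, this expectation is at least $e^{-c\Lambda}$. It can therefore be estimated with relative error $e^{-\Lambda}$ from $e^{c\Lambda}$ samples.

It remains to estimate $Z_0$ and implement the base calls. Consider a history $h$ with $j$ orders, current state $x'$ and $t$ steps left. Put

$$\alpha_k:=e^{E(j+k)}\frac{t!}{(t-k)!\,T^k}\quad(0\le k\le t),\qquad\alpha_{t+1}:=0.$$

This sequence is non-increasing. By summation by parts, the $w_0$-mass of the paths extending $h$ is

$$(\lambda a)^{x'-x}\sum_{k=0}^t(\alpha_k-\alpha_{k+1})\,\Xi(x',\lambda Ta,k).$$

This is a non-negative combination of static sums with size bound $\lceil T(1+Ue^U)\rceil$. So all these masses, including $Z_0$, can be approximated in polynomial time. Drawing one step at a time in proportion to the estimated masses, as in [18], implements a base call with any inverse polynomial total variation error. The same applies to shorter problems.

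Finally, store each forecast when it is first computed, so that every base call uses fresh randomness. Stop the algorithm at $100$ times the bound on its expected number of calls. Make each call accurate enough that all of them can be coupled with exact calls with probability $0.99$. The remaining work per call is polynomial. The logarithm of the estimate of (9) is then within $ce^{-\Lambda}\le\varepsilon$ of $V_T(x)$ with probability at least $3/4$.

*Pricing implies counting.* Given $(C,x,z,k,N)$, impose the load limit $|x|+k$. Take $\lambda=1/2$ and choose the $\beta_s$ so that $a=z/(\lambda T)$. For $T\geq cN$, Assumption 1 holds. The argument of Section 3.2 also gives $u_t\le N/(\lambda T)$, so $q_\tau\le N/T$.

The forecaster $\theta\equiv0$ therefore has error at most $2N^2/T$ on every path. By (5), the mass of its weight lies between $Z_*$ and $e^{cN^2/T}Z_*$. Since $\ell(0,Y)=0$, this mass equals

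$$\sum_{|y|\le k}\frac{T!}{(T-|y|)!\,T^{|y|}}\,\frac{z^y}{y!}\,e^{-C(x+y)},$$

which lies between $(1-k^2/T)\Xi$ and $\Xi$. Take $T=\lceil cN^2/\varepsilon\rceil$ and compute $V_T(x)$ within $\varepsilon/4$. Exponentiating gives the required estimate. ∎

## 5 Illustrative Examples

The following examples prove Corollary 2.

**Affine and laminar costs.** Let $\mathcal L$ be a family of sets of slots, any two of which are nested or disjoint. A *laminar cost* has the form

$$C(x)=\sum_{A\in\mathcal L}C_A\Big(\sum_{s\in A}x_s\Big),$$

where each $C_A$ is finite up to some capacity and infinite beyond it. The $C_A$ need not be convex, so fixed charges and economies of scale are allowed.

Start from the polynomials $\sum_{j\le k}(z_s\rho)^j/j!$ in a variable $\rho$, and multiply them up the tree of $\mathcal L$, discarding degrees above $k$. At the set $A$, multiply the coefficient of $\rho^j$ by $\exp(-C_A(\sum_{s\in A}x_s+j))$. The final coefficients sum to $\Xi$, so counting is tractable.

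This class contains affine costs with slot capacities, as in [6], and the inventory model of [4]. For the parameters of the two-slot example in [1], the sum in Assumption 1 is at most $e+e^{-2}$, so one may take $U=1.03$.

**$M^\natural$-convex costs.** A cost is *$M^\natural$-convex* [20] if, whenever $x,x'\in X$ and $x_s>x'_s$, there is an $s'$ with $s'=0$ or $x_{s'}<x'_{s'}$ such that

$$C(x)+C(x')\ge C(x-1_s+1_{s'})+C(x'+1_s-1_{s'}).$$

An example is the cheapest assignment of orders to capacitated vehicles that each cover some of the slots.

For each $j$, the function $y\mapsto C(x+y)$ on $\{y\geq0,\ |y|=j\}$ is M-convex if its domain is non-empty [20]. By [21, Theorem 3.14], the polynomial $\sum_{|y|=j}e^{-C(x+y)}z^y/y!$ is then Lorentzian. By [21, Proposition 3.1 and Theorem 2.30], its polarisation is a multiaffine, homogeneous, strongly log-concave polynomial.

Such a polynomial can be evaluated at a positive point by a fully polynomial randomised scheme, given access to its coefficients and one monomial in its support [22, 23]. Adding feasible orders greedily finds such a monomial if there is one. Summing over $j\le k$ shows that counting is tractable.

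**Concave extensibility is not sufficient.** Take a graph on the slots, let $X=\{0,1\}^n$, and put

$$C(x)=n\sum_{\text{edges }\{s,s'\}}(x_s+x_{s'})(x_s+x_{s'}-1).$$

This is a convex, supermodular quadratic. Every function on $\{0,1\}^n$ is concave extensible, so every $V_t$ is.

The sum $\Xi(0,(1,\dots,1),n)$ has size bound $n$ and differs from the number of independent sets by at most $e^{-n}$. The converse reduction of Section 4.5 applies, because the load limit $n$ is vacuous. Tractable pricing would therefore give a fully polynomial randomised scheme for counting independent sets. This implies $\mathrm{NP}=\mathrm{RP}$ [24]. ∎

## 6 Conclusions and Future Work

We have shown that the logit slot pricing DP can be solved to arbitrary accuracy in polynomial time precisely when a static sum over order vectors can be approximated in polynomial time. Sequential decisions thus add only polynomial overhead, whatever the delivery cost. Theorem 3 also supplies an explicit value function approximation whose error does not grow with the number of slots.

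The exponent of the running time is large and grows with $U$, so Theorem 1 is a complexity result and not yet a practical method. We leave open whether the dependence on $U$ can be made polynomial. Binding price bounds and slot-dependent price sensitivities destroy the product form (3) and would need new arguments.

## Appendix

*Proof of Lemma 4.* Differentiation gives

$$\varphi'=\frac{\lambda}{(\lambda-\theta)^2}+\frac1{\lambda-\theta}-\frac1{1-\theta},\qquad\partial_\theta\ell(\theta,0)=\theta\varphi'(\theta).$$

Since $1+v=\lambda/(\lambda-\theta)$ and $\lambda\le1$, the bounds on $\varphi'$ follow. Integrating gives (4) with $B=\int_q^\theta\varphi'(z)(z-q)\,dz$.

The lower bounds on $B$ follow from $\varphi'\geq1/\lambda$ and from $|z-q|\ge(\lambda/\kappa)|\varphi(z)-\varphi(q)|$. Likewise, $B\le\kappa(q-\theta)^2/(2\lambda)$ and $|\xi|\le\kappa|q-\theta|/\lambda$.

For real $\alpha$, we have

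$$\log\mathbb Ee^{\alpha\xi(Y-q)}\le q(e^{\alpha\xi}-1-\alpha\xi).$$

If $|\alpha|\le1/\kappa$, this is at most $\lambda\alpha^2\xi^2\le2\kappa\alpha^2B$, which proves the bounds in (a). If $q=\bar q$, then $\xi\ge0$, so raising the mean of $Y$ can only lower the expectations in (a).

If $|\alpha|\le3$, the right-hand side is at most $c\lambda\xi^2$, which gives the upper bound in (b). The lower bound follows from Jensen's inequality. ∎

*Proof of Lemma 5.* By Lemma 4(a), $\mathbb E(w_*/w_\theta)^\eta\le1$ for each constant $\theta$. Since $q^\circ$ takes at most $T+1$ values, $\mathbb E(w_*/w_0)^\eta\le T+1$.

For the reverse direction, condition $\mu_0$ on the ordered list of booked slots, and let $k$ be its length. Then $(Y_\tau)$ is uniform over binary sequences with $k$ ones. Also, $q_\tau$ is a function of $Y_1,\dots,Y_{\tau-1}$. Extend this function by zero to sequences with more than $k$ ones.

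For independent Bernoulli variables with mean $k/T$, Lemma 4(a) shows that

$$\exp\Big(-\eta\sum_\tau[\ell(q_\tau,Y_\tau)-\ell(\min\{k/T,\bar q\},Y_\tau)]\Big)$$

has mean at most one. These variables sum to $k$ with probability at least $1/(T+1)$, and they are uniform given that event. Hence $\mathbb E_{\mu_0}(w_0/w_*)^\eta\le T+1$.

Jensen's inequality, applied to the two moment bounds, bounds $Z_0/Z_*$ in both directions. It follows that $\mathbb E_{\mu_0}(\mu_0/Q)^\eta\le(T+1)^2$. Hölder's inequality then gives $\mu_0(\mathcal E)\le(T+1)^2Q(\mathcal E)^{\eta/(1+\eta)}$. ∎

*Proof of Lemma 6.* Let $i_0=0$. Let $i_{j+1}$ be the first index at which the sum of the terms after $i_j$ exceeds $2\gamma$. If the conditional expectation of the remaining sum at $i_j$ is at most $\gamma$, then $i_{j+1}$ exists with conditional probability at most $1/2$. On $\mathcal E$, each stretch contributes at most $3\gamma$. So a total above $3k\gamma$ requires $i_k$ to exist. ∎

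*Proof of Lemma 7.* We first bound the total deviation from $q^\circ$. For a constant $\theta$, Lemma 4(a) gives

$$\mathbb E\Big[(w_*/w_\theta)^{\eta/2}\exp\big(\eta\|\theta-q\|^2/8\big)\Big]\le1.$$

Apply Markov's inequality and a union bound over the values of $q^\circ$. Apply Markov's inequality also to $\mathbb E(w_0/w_*)\le(T+1)^{1/\eta}$. Together these yield

$$\|q-q^\circ\|^2\prec1.\tag{10}$$

Next we establish a submartingale property. With $x'$ and $t$ as in (3), put

$$g_\tau:=V_{t+1}(x')-V_t(x')=\lambda q_\tau/(\lambda-q_\tau)\in[0,\lambda U].$$

The map $q_\tau\mapsto g_\tau$ has derivative in $[1,\kappa]$, so we may pass freely between the two.

Let $\tau<T$. The prices that attain $V_{t+1}(x')$ are feasible in the maximisation defining $V_t(x')$. Subtracting the two expressions gives $g_\tau\le\mathbb E[g_{\tau+1}|\mathcal F_{\tau-1}]$. Moreover, by (3),

$$\mathbb E[e^{-g_{\tau+1}}|\mathcal F_{\tau-1}]=e^{-g_\tau}\sum_{s=0}^nf_s(q_\tau)e^{V_{t-1}(x'+1_s)-V_t(x')}\ge e^{-g_\tau}.$$

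The inequality is $\mathbb Ee^\Delta\ge1$ for the first step of the problem that starts at $x'$ with $t$ steps. Thus both $g$ and $e^{-g}$ are submartingales.

Let $\psi(z):=e^{-z}-1+z$, which is within constant factors of $z^2$ on $[-U,U]$. Let $\sigma\ge\tau$, and let $g'\in[0,U]$ be $\mathcal F_{\tau-1}$-measurable. Conditionally on $\mathcal F_{\tau-1}$,

$$\begin{aligned}\mathbb E\psi(g_\sigma-g')-\psi(g_\tau-g')&=e^{g'-g_\tau}\,\mathbb E[e^{g_\tau-g_\sigma}-1]+\mathbb E[g_\sigma-g_\tau]\\&\ge e^{-U}\,\mathbb E\psi(g_\sigma-g_\tau),\end{aligned}\tag{11}$$

because both expectations on the right of the equality are non-negative.

Take $g':=\tau^{-1}\sum_{\sigma\le\tau}g_\sigma$ and $D=D_\tau$. Let $g^\circ$ correspond to $q^\circ$. By (10), both $(g'-g^\circ)^2$ and the average of $(g_\sigma-g')^2$ over $\tau\le\sigma<\tau+D$ are $\prec\lambda/D$. By (11) and (6), $(g_\tau-g')^2\prec\lambda/D$. Therefore

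$$q_\tau-q^\circ\prec\sqrt{\lambda/D_\tau}.\tag{12}$$

Bernstein's inequality for martingales gives $\sum(Y_\sigma-q_\sigma)\prec1+\sqrt{\lambda l}$ on any interval of length $l$. With (10), this gives

$$\hat q_\tau-q^\circ\prec\min\{\lambda,\ 1/\tau+\sqrt{\lambda/\tau}\}\le2\sqrt{\lambda/\tau}.$$

The first claim now follows from (12). The second follows from the first, Bernstein's inequality and $|b|\le D$.

For the third claim, zones with $D\le m$ contribute nothing. In any other zone, put $G_b:=\lambda^{-1}\sum_{\tau\in b}(q_\tau-q_b)^2$. By (12), $G_b\prec1/m$.

Fix a block $b_0$ in this zone, and put $\Psi(\tau):=\mathbb E[\psi(g_\tau-g_{b_0})|\mathcal F_{b_0}]$. By (11), $\Psi$ is non-decreasing from $b_0$ onwards. Also by (11), for $\tau\in b$ and $b\ge b_0$, the quantity $\mathbb E[(q_\tau-q_b)^2|\mathcal F_{b_0}]$ is at most $c$ times the increase of $\Psi$ over $b$. Summing up to the last step $\tau'$ of the zone gives

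$$\mathbb E\Big[\sum_{b\ge b_0}G_b\Big|\mathcal F_{b_0}\Big]\le\frac{cD}{m\lambda}\Psi(\tau')\prec\frac1m,$$

where we used (12) and (6). Lemma 6 gives $\sum_bG_b\prec1/m$ within the zone. There are $O(\Lambda)$ zones. ∎

*Proof of Lemma 8.* Let $\theta^\circ_b$ be the projection of $q_b$ onto $\mathcal I_b$. Put

$$\xi_b:=\varphi(\theta_b^\circ)-\varphi(\theta_b),\qquad H_b:=\xi_b(\tilde K_b-|b|\theta_b),\qquad B_b:=|b|B(\theta_b,\theta_b^\circ).$$

For both kinds of block, $|b|\theta_b\in\mathcal J_b$. We claim that $|\xi_b|$ times the length of $\mathcal J_b$ is at most $\kappa$. This is immediate for sparse blocks. For other blocks, the product is at most

$$\frac{2\kappa L}{\sqrt{\lambda D}}\cdot2L\big(1+\sqrt{\lambda|b|}\big)\le12\kappa L^2m^{-1/8}\le\kappa.$$

In particular, $|H_b|\le\kappa$.

Let $\mathcal G$ be the set of paths that satisfy the following conditions:

1. The path is $m$-regular.
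2. At every block, the sample mean of $\tilde K_b$ differs from $\mathbb E_\mu[\tilde K_b|\mathcal F_b]$ by at most $m^{-2}$ times the length of $\mathcal J_b$.
3. At every block, $\mathbb E[(\sum_{\tau\in b}q_\tau-|b|\theta_b)^2|\mathcal F_b]\le\lambda|b|$.

By Hoeffding's inequality, condition 2 fails at a given history with probability at most $e^{-\Lambda^6}$. By Markov's inequality, it then fails on a set of $Q$-measure at most $e^{-\Lambda^5}$, except with probability $e^{-\Lambda^5}$ over the tapes.

Condition 3 is trivial if $|b|=1$. Otherwise $|b|\le D/m$, and by Lemma 7 and (6) its left-hand side is $\prec\lambda|b|/m$, uniformly over $\theta_b\in\mathcal I_b$. Hence $Q(\mathcal G)\ge1-3e^{-\Lambda^5}$ for $m\ge\Lambda^c$.

Put $\delta':=\delta/(1-\delta)=1/(8\kappa^2)$ and $A:=\prod_b(1+\delta'H_b)$. On $\mathcal G$, identity (4) gives

$$\log(w_\theta/w_{\theta^\circ})\le\sum_b(H_b-B_b)+\kappa\sum_{b\text{ sparse}}(K_b-1)_+.$$

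Since $z\le\log(1+z)+z^2$ for $|z|\le1/2$, we obtain $w_\theta/w_*\le A^{1/\delta'}F_1F_2F_3$ on $\mathcal G$, where

$$F_1:=e^{\sum_b(\delta'H_b^2-B_b)},\qquad F_2:=e^{\kappa\sum_{b\text{ sparse}}(K_b-1)_+},\qquad F_3:=w_{\theta^\circ}/w_*.$$

Hölder's inequality yields

$$\sum_{\mathcal G}w^{1-\delta}w_\theta^\delta\le Z^{1-\delta}Z_*^\delta\;\mathbb E_\mu[A;\mathcal G]^{1-\delta}\prod_{i=1}^3\mathbb E[F_i^3;\mathcal G]^{\delta/3}.$$

We bound the four expectations in turn. Conditions 2 and 3 are decided before the block begins, so conditional bounds can be multiplied block by block.

For $A$, recall that $\theta_b$ is a projection onto an interval containing $\theta^\circ_b$. The expression for $H_b$ is therefore non-positive when $\tilde K_b$ is replaced by its sample mean. Condition 2 then gives $\mathbb E_\mu[H_b|\mathcal F_b]\le\kappa m^{-2}$. Hence $\mathbb E_\mu[A;\mathcal G]\le e^{c\Lambda/m}$.

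For $F_1$, we have $|H_b|\le|\xi_b|\,\big|K_b-|b|\theta_b\big|$. Condition 3 gives

$$\mathbb E[H_b^2|\mathcal F_b]\le4\lambda|b|\xi_b^2\le8\kappa B_b.$$

Since $e^z\le1+2z$ on $[0,1]$, we obtain $\mathbb E[e^{3\delta'H_b^2}|\mathcal F_b]\le e^{48\kappa\delta'B_b}\le e^{3B_b}$. Hence $\mathbb E[F_1^3;\mathcal G]\le1$.

For $F_2$, blocks of length one contribute nothing. Every other sparse block has $\lambda|b|\le m^{-3/4}$ and $Q(K_b\ge i|\mathcal F_b)\le(\lambda|b|)^i/i!$. It therefore contributes a factor of at most $1+cm^{-3/2}$. Hence $\mathbb EF_2^3\le e^{c\Lambda/\sqrt m}$.

For $F_3$, on $\mathcal G$ we have $\theta^\circ=q^{(m)}$, and this forecaster equals its $(L/m)$-stopped version. By (5), $\mathbb E[F_3^3;\mathcal G]\le e^{cL/m}$.

For $m\ge\Lambda^c$, the product of these bounds is at most $e^\gamma$. ∎
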